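\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Three-layer neural networks can blow up\\ without initial condensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained from small random weights is expected to condense: the input weights of its neurons gather on a few directions. For three-layer networks with $\sigma'(0)\neq0$, Chen and Luo explained this through the blow-up of an effective dynamics. We show that condensation does not extend to all smooth activations with $\sigma(0)=0$. Let $\sigma$ vanish at the origin to an even order $p\ge4$. For every large width $m$ we construct a training set, fixed before the Gaussian initialization is drawn, on which the following holds with probability at least $1-2^{1-m}$. The effective dynamics blows up, every first-layer neuron diverges, and the condition number of the first layer never exceeds $1+\delta$, where $\delta>0$ is arbitrary. Thus all $m$ neurons stay nearly orthogonal and nearly equal in length. The actual network obeys the same bound while its weights grow from an arbitrarily small size to a fixed size. For every order $p\ge2$ this behavior occurs with positive probability. A blow-up of this kind is impossible when $\sigma'(0)\ne0$, and it has probability zero in two-layer networks.
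\end{abstract}

\section{Introduction}

The scale of the initialization decides how a neural network (NN) is trained. Large weights lead to kernel behavior \cite{jacot}. Small weights lead to a long plateau, during which the neurons usually align with a few directions \cite{maennel,luo,zhou}. This initial condensation erases most of the randomness in the weights, and it is a standard explanation of why a wide NN behaves like a narrow one.

Chen and Luo \cite{chenluo} studied the mechanism in three-layer NNs. They replace the loss by its leading term at the origin, prove that the resulting effective dynamics blows up almost surely, and deduce condensation from a final stage condition. Their model admits any smooth activation with $\sigma(0)=0$, but the leading term they use vanishes unless $\sigma'(0)\neq0$. Experiments suggest that this restriction is harmless. If $\sigma$ has a zero of order $p$, called its multiplicity, Zhou et al.\ \cite{zhou} conjecture that at most $2p$ orientations appear. Kumar and Haupt \cite{kumar} observe rank-one weights in deep homogeneous NNs.

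We show that the restriction is essential. Without it, the first layer can leave the origin as far from condensed as a matrix can be, and this can be the typical outcome. The width and the data stay fixed while the initialization scale tends to zero. The weights therefore grow by an unbounded factor, and the effect is unrelated to lazy training. There are three contributions.
\begin{enumerate}
\item We give a trapping condition under which the effective dynamics blows up while the first layer keeps a condition number below $1+\delta$. The condition also controls the actual gradient flow (Theorem \ref{thm:blowup}).
\item Our main result is that for every even $p\ge4$ and every large width $m$, there is an open set of labels for which Gaussian initialization satisfies this condition with probability at least $1-2^{1-m}$ (Theorem \ref{thm:main}).
\item For every $p\ge2$ and $m\ge3$, there are labels for which the condition holds with positive probability (Theorem \ref{thm:allp}). Hence $p=1$ is the only finite multiplicity for which blow-up always forces condensation.
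\end{enumerate}

Section 2 reviews earlier work. Section 3 derives the effective dynamics and introduces the trapping condition. Section 4 constructs the labels and proves the main theorem. The Appendix treats general multiplicities.

\section{Related Works}

For two-layer NNs, Maennel et al.\ \cite{maennel} found that small ReLU neurons align with finitely many directions determined by the data. Luo et al.\ \cite{luo} and Chen et al.\ \cite{chenphase} located the condensed regime in a phase diagram. Zhou et al.\ \cite{zhou} introduced the multiplicity and derived their bound of $2p$ orientations, at leading order, when $p=1$ or the input is one-dimensional. Their experiments use biases and Adam. Our examples show that the bound fails for gradient flow on the bias-free architecture of \cite{chenluo}.

The analysis of \cite{chenluo} was later carried over to transformers \cite{chenluo2}, and Rawal and DeWeese \cite{rawal} studied the escape time of deep NNs with $\sigma'(0)>0$. In these settings the network is linear to leading order. For homogeneous NNs, Kumar and Haupt \cite{kumar} proved that a blow-up solution converges in direction to a critical point of the energy on the sphere. They characterized the rank-one critical points and found in experiments that these are the ones selected.

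The closest negative result known to us is due to Bantzis, Simon and Jacot \cite{bantzis}. They give a three-layer ReLU example in which a direction of rank two escapes faster than every direction of rank one, and they show numerically that training can find it. In our example the activation is smooth, the rank is $m$, the singular values are nearly equal, and we prove that random initialization leads there with high probability.

We borrow several tools. The conservation laws are those of \cite{du}. The monotonicity of a normalized energy appears in \cite{kumar,bantzis}, and we use a layerwise version. Arjevani and Field \cite{arjevani} used representations of the symmetric group to compute Hessians of wide NNs.

\section{Preliminaries}

\subsection{Notations}

We write $n$ for the sample size, $d$ for the input dimension and $m$ for the width. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The all-ones vector is $\one$, the coordinate vectors are $e_j$, and $(p)_\ell=p(p-1)\cdots(p-\ell+1)$. A form is a homogeneous polynomial.

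For $W\in\R^{m\times d}$ with $d\ge m$, let $s_{\max}(W)$ and $s_{\min}(W)$ be the largest and the smallest of its $m$ singular values, and let $\cond(W)$ be their ratio. If $\cond(W)\le1+\delta$, the cosine between any two rows is at most $\delta$ in absolute value.

We use two standard facts.
\begin{itemize}
\item[(F1)] If the linearization of a smooth vector field at an equilibrium has a positive eigenvalue, then the equilibrium has a neighborhood such that the points whose forward orbit stays in it form a null set \cite[Theorem III.7]{shub}.
\item[(F2)] Every orbit of the gradient ascent of a real-analytic function on a sphere converges \cite{loj}. By (F1) and a countable covering, for almost every starting point the Hessian at the limit is negative semidefinite.
\end{itemize}

\subsection{Problem Formulation}

As in \cite{chenluo}, the network and the empirical risk are
\[
f_\theta(x)=a^{\mathsf T}\sigma\big(B\,\sigma(Wx)\big),\qquad
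R(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .
\]
Here $\theta=(a,B,W)$ with $a\in\R^m$, $B\in\R^{m\times m}$ and $W\in\R^{m\times d}$. The rows of $B$ and $W$ are $b_k$ and $w_j$. Training is the gradient flow (GF) $\dot\theta=-\nabla R(\theta)$ started at $\varepsilon\theta_0$, where $\theta_0$ is a standard Gaussian vector.

The activation is smooth and has \emph{multiplicity} $p$, which means that $\sigma(s)=c_\sigma s^p+O(|s|^{p+1})$ with $c_\sigma\ne0$. For example, $s^{p-1}\tanh s$ has multiplicity $p$. Put $N=1+p+p^2$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
R(\theta)=R(0)-E(\theta)+O(\|\theta\|^{N+1}),\qquad
-\nabla R(\theta)=\nabla E(\theta)+O(\|\theta\|^{N}),
\end{equation}
where the energy $E$ is defined by
\begin{equation}\label{eq:energy}
E(\theta)=\sum_k a_k\,\mathcal L\Big[\Big(\sum_j b_{kj}\langle w_j,\cdot\rangle^p\Big)^p\Big],\qquad
\mathcal L[F]=\frac{c_\sigma^{p+1}}n\sum_{i=1}^n y_iF(x_i).
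\end{equation}
It is homogeneous of degrees $1$, $p$ and $p^2$ in $a$, $B$ and $W$. The \emph{effective dynamics} is
\begin{equation}\label{eq:eff}
\dot\theta=\nabla E(\theta),\qquad\theta(0)=\theta_0 .
\end{equation}
By \eqref{eq:taylor}, the rescaled GF $\varepsilon^{-1}\theta(\varepsilon^{2-N}t)$ converges to the solution of \eqref{eq:eff} as $\varepsilon\to0$. The convergence is uniform on compact subintervals of the existence interval, and locally uniform in $\theta_0$. For $p=1$, \eqref{eq:eff} is the system of \cite{chenluo} up to a time scale.

We call the inputs \emph{generic} if no nonzero form of degree $p^2$ vanishes at all of them. This holds almost surely for $n\ge\binom{d+p^2-1}{p^2}$ independent inputs with a density. For generic inputs, every linear functional on the forms of degree $p^2$ equals $\mathcal L$ for some labels. Choosing labels therefore amounts to choosing $\mathcal L$.

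\subsection{Blow Up}

Let $\hat\theta=(\hat a,\hat B,\hat W)=(a/\|a\|,B/\|B\|,W/\|W\|)$. It lies in a product $\mathbb S$ of three unit spheres.

\begin{prop}[conservation laws and monotonicity]\label{prop:mono}
Along \eqref{eq:eff},
\[
\ddt\|a\|^2=2E,\qquad\ddt\|B\|^2=2pE,\qquad\ddt\|W\|^2=2p^2E .
\]
Moreover, $E(\hat\theta)$ is nondecreasing as long as it is defined.
\end{prop}

\begin{proof}
The identities follow from Euler's formula. By homogeneity, the velocity of each normalized layer is the spherical gradient of $E(\hat\theta)$ in that layer, multiplied by $\|a\|\|B\|^p\|W\|^{p^2}$ and divided by the squared norm of the layer.
\end{proof}

The next proposition shows that a counterexample needs both a third layer and $p\ge2$.

\begin{prop}[cases of rank one]\label{prop:rankone}
At a finite blow-up time we have $s_{\max}(W)/\|W\|\to1$ in the following cases:
\begin{enumerate}
\item[(i)] for three layers and $p=1$;
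\item[(ii)] almost surely, for the two-layer energy $\sum_ja_j\mathcal L[\langle w_j,\cdot\rangle^p]$ with $p\ge2$.
\end{enumerate}
\end{prop}

\begin{proof}
In case (i), the rows of $W(t)-W(0)$ are parallel to $\sum_iy_ix_i$, and $\|W\|\to\infty$ by Proposition \ref{prop:mono}. In case (ii), the neurons evolve independently. The blow-up time of a neuron is homogeneous of degree $1-p$ in its initial value, so its law has no finite atoms. Hence exactly one neuron blows up first. Its input weight diverges because $\|w_j\|^2-pa_j^2$ is conserved.
\end{proof}

\begin{defi}[trapping condition]\label{def:trap}
An initial value $\theta_0$ is \emph{$\delta$-trapped} if there are a time $t_1\ge0$ in the existence interval of \eqref{eq:eff} and a compact set $\mathcal C\subset\mathbb S$ such that:
\begin{enumerate}
\item $\cond(W)<1+\delta$ on $\mathcal C$, and also along the solution on $[0,t_1]$;
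\item $\hat\theta(t_1)\in\mathcal C$ and $E(\hat\theta(t_1))>\max\{0,\max_{\partial\mathcal C}E\}$.
\end{enumerate}
\end{defi}

This condition is open in the pair $(\theta_0,\mathcal L)$.

\begin{thm}[blow up and escape]\label{thm:blowup}
Let $\mathcal K$ be a compact set of $\delta$-trapped initial values.
\begin{enumerate}
\item[(i)] For $\theta_0\in\mathcal K$, the solution of \eqref{eq:eff} blows up at a finite time $T^*$. It satisfies $\cond(W(t))<1+\delta$ on $[0,T^*)$, and $s_{\min}(W(t))\to\infty$ as $t\to T^*$.
\item[(ii)] There are $\gamma,\varepsilon_0>0$ with the following property. For every $\theta_0\in\mathcal K$ and $\varepsilon\in(0,\varepsilon_0)$, the GF started at $\varepsilon\theta_0$ has a time $T$ such that
\[
\cond(W(t))<1+\delta\ \text{ on }[0,T],\qquad s_{\min}(W(T))\ge\gamma,\qquad R(\theta(T))\le R(0)-\gamma .
\]
\end{enumerate}
\end{thm}

\begin{proof}
By compactness it is enough to treat a small neighborhood of one $\theta_0$. Choose $E_0>\max\{0,\max_{\partial\mathcal C}E\}$ and $c_0\in(0,1/(2N))$ so that at time $t_1$
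\begin{equation}\label{eq:cone}
\hat\theta\in\mathcal C,\qquad E(\hat\theta)>E_0,\qquad\min\{\|a\|^2,\|B\|^2,\|W\|^2\}>c_0\|\theta\|^2 .
\end{equation}
These conditions define an open cone. On it, $E(\theta)\ge c\|\theta\|^N$ and $s_{\min}(W)\ge c\|\theta\|$ for some $c>0$.

(i) The quantity $E(\hat\theta)$ does not decrease, so $\hat\theta$ cannot reach $\partial\mathcal C$. Each layer receives at least the fraction $1/N$ of the increase of $\|\theta\|^2$. Hence the solution stays in the cone. There $\ddt\|\theta\|^2=2NE\ge c\|\theta\|^N$ with $N>2$, which forces blow-up.

(ii) For small $\varepsilon$, the rescaled GF is close to the solution of \eqref{eq:eff} on $[0,t_1]$. So it keeps $\cond(W)<1+\delta$ there, and it then satisfies \eqref{eq:cone} with a margin independent of $\varepsilon$. While the GF is in the cone and $\|\theta\|\le\rho$, \eqref{eq:taylor} shows that the three identities of Proposition \ref{prop:mono} hold up to factors $1+O(\rho)$. For small $\rho$, the last condition in \eqref{eq:cone} therefore persists, and
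\[
\ddt\|\theta\|\ge c\|\theta\|^{N-1},\qquad\ddt E(\hat\theta)\ge-C\|\theta\|^{N-1}.
\]
Thus $E(\hat\theta)$ loses at most $C\rho/c$ in total. We fix $\rho$ so small that this is below the margin. Then the GF stays in the cone until a finite time $T$ at which $\|\theta\|=\rho$. At that time $s_{\min}(W)\ge c\rho$, and $R\le R(0)-c\rho^N/2$ by \eqref{eq:taylor} if $\rho$ was chosen small enough.
\end{proof}

\section{Trapping with High Probability}

In this section $p\ge4$ is even and $m$ is sufficiently large in terms of $p$.

The labels cannot depend on the initialization, so they must stabilize a frame of neurons that is not known in advance. We make the energy invariant under rotations of all input coordinates but two, so that all orthonormal frames are stabilized at once. The two remaining coordinates steer the solution into the stable state.

\subsection{Construction of the Labels}

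Let $d=D+2$, and let $L,\kappa>0$ be parameters. Write
\[
w_j=\big(Lu_j/\sqrt\kappa,\ Lv_j,\ \sqrt D\,\omega_j\big),\qquad z=(u,v)\in\R^{2m},\qquad\Gamma_{jl}=\langle\omega_j,\omega_l\rangle .
\]
Let $\Lambda$ be a linear functional on the polynomials in $(r,s)$ of degree at most $p^2$. We require that $\Lambda(1)=1$ and that $\Lambda(r^is^j)=0$ unless $i$ and $j$ are both even. We choose
\[
\mathcal L[F]=\Lambda\,\Ex\,F\big(\sqrt\kappa\,r/L,\ s/L,\ x'/\sqrt D\big),\qquad x'\sim\mathcal N(0,I_D).
\]
Then $E=\sum_ka_k\Psi(b_k,z,\Gamma)$, where
\begin{equation}\label{eq:Psi}
\Psi(b,z,\Gamma)=\Lambda\,\Ex\Big(\sum_jb_j(ru_j+sv_j+\xi_j)^p\Big)^p,\qquad\xi\sim\mathcal N(0,\Gamma).
\end{equation}
This is a polynomial in $(b,z,\Gamma)$ determined by $\Lambda$. The energy is invariant under permutations of the second-layer neurons and under each of the maps $b_k\mapsto-b_k$, $w_j\mapsto-w_j$, $u\mapsto-u$ and $v\mapsto-v$. We call the elements of the finite group that they generate \emph{symmetries}.

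We first study $\Psi_0(b)=\Psi(b,0,I)=\Ex(\sum_jb_j\xi_j^p)^p$, which governs the start of training.

\begin{lem}[equal outgoing weights]\label{lem:Psi0}
On the unit sphere, $\pm\one/\sqrt m$ are nondegenerate local maxima of $\Psi_0$. They are the only critical points with a negative semidefinite Hessian.
\end{lem}

\begin{proof}
Constants depend only on $p$. Put $M_b=\sum_jb_j\xi_j^p$ and $\nu(b)=\Psi_0(b)^{1/p}$, which is a norm. We have $\nabla^2\Psi_0(b)[e,e]=(p)_2\Ex[M_b^{p-2}M_e^2]$. The Marcinkiewicz--Zygmund inequality gives $\|M_e-\Ex M_e\|_{L^p}\le C\|e\|$. By H\"older's inequality,
\begin{equation}\label{eq:perp}
\nabla^2\Psi_0(b)[e,e]\le C\nu(b)^{p-2}\|e\|^2\qquad\text{for }e\perp\one .
\end{equation}
At a critical point $b$, the spherical Hessian is $\nabla^2\Psi_0(b)-p\,\nu(b)^pI$ on $b^\perp$. Since $\nu(\one/\sqrt m)\ge c\sqrt m$, the first claim follows from \eqref{eq:perp}.

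Now let $b$ be a critical point with a negative semidefinite Hessian. It is an eigenvector of $\nabla^2\Psi_0(b)$ with eigenvalue $(p)_2\nu(b)^p$, and this is the largest eigenvalue. For $e=\one/\sqrt m$ we have $M_e^2\ge cm-(M_e-\Ex M_e)^2$. Also $\Ex M_b^{p-2}\ge(\operatorname{Var}M_b)^{(p-2)/2}\ge c$. Hence
\[
(p)_2\,\nu(b)^p\ge cm-C\nu(b)^{p-2},
\]
so $\nu(b)$ is large when $m$ is large. Let $b'$ arise from $b$ by swapping two entries. Then $b'$ is critical, $b-b'\perp\one$, and $\nu\le\nu(b)$ on the segment from $b$ to $b'$. By \eqref{eq:perp},
\[
p\,\nu(b)^p\|b-b'\|^2=\langle\nabla\Psi_0(b)-\nabla\Psi_0(b'),b-b'\rangle\le C\nu(b)^{p-2}\|b-b'\|^2 .
\]
Thus $b=b'$, and all entries of $b$ are equal.
\end{proof}

Next we make an orthonormal frame stable. For a standard Gaussian scalar $\xi$, put
\[
h_k(s)=\Ex(s+\xi)^k,\qquad h=h_p,\qquad V=h_{2p}-h^2 .
\]
Up to a constant, $h_k$ is the probabilists' Hermite polynomial evaluated at $\mathrm is$. Therefore
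\begin{equation}\label{eq:hermite}
h_k'=kh_{k-1},\qquad h_{k+1}=sh_k+kh_{k-1},\qquad h''=ph-sh' .
\end{equation}
The $p$ complex roots of $h$ are simple and nonzero, and $s^2$ takes at least two values on them.

Let $\mathcal P$ be the space of even polynomials in $s$ of degree at most $p^2$. It contains
\begin{align*}
\psi_1&=h^p,&\psi_2&=sh^{p-1}h',&\psi_3&=s^2h^{p-1}h'',\\
\psi_4&=h^{p-2}h'^2,&\psi_5&=s^2h^{p-2}h'^2,&\psi_6&=h^{p-2}V,\\
\psi_7&=sh^{p-3}h'^3,&\psi_8&=h^{p-4}h'^4,&\psi_9&=1 .
\end{align*}

\begin{lem}[choice of signs]\label{lem:signs}
There is a linear functional $\Pi$ on $\mathcal P$ whose values $\pi_i=\Pi\psi_i$ satisfy $\pi_1=\pi_2=\pi_4=\pi_9=0$ and $\pi_5,\pi_6<0$, and for which the matrices
\begin{align*}
J_1&=\begin{pmatrix}p\pi_3&-(p)_2\pi_5\\-(p)_2\pi_5&(p)_2\pi_5-(p)_3\pi_7\end{pmatrix},\\
J_2&=\begin{pmatrix}p\pi_3+(p)_2\pi_5&(p)_3\pi_7-2(p)_2\pi_5\\(p)_3\pi_7-2(p)_2\pi_5&(p)_4\pi_8-4(p)_3\pi_7+2(p)_2\pi_5\end{pmatrix}
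\end{align*}
are negative definite.
\end{lem}

\begin{proof}
Suppose that $\sum_{i\le5}c_i\psi_i=0$. Dividing by $h^{p-2}$ and evaluating at the roots of $h$ gives $c_4+c_5s^2=0$ there, so $c_4=c_5=0$. Dividing by $h^{p-1}$ and using \eqref{eq:hermite} gives $c_2-c_3s^2=0$ at the roots, so $c_2=c_3=0$. Hence $\psi_1,\dots,\psi_5$ are independent. We set $\pi_1=\pi_2=\pi_4=0$ and $\pi_5=-1$, and we take $\pi_3<0$ close to zero.

If $\psi_6$ is independent of these five polynomials, we set $\pi_6=-1$. Otherwise $\psi_6=\sum_{i\le5}c_i\psi_i$ and $\pi_6=c_3\pi_3-c_5$, so it suffices to show that $c_5>0$. In this case $h_{2p}\equiv(c_4+c_5s^2)h'^2$ modulo $h$. The recurrence in \eqref{eq:hermite} gives $h_{p+1+k}\equiv h'q_k$, where $q_0=1$, $q_1=s$ and $q_{k+1}=sq_k+(p+1+k)q_{k-1}$. It also gives
\[
s^2h_{p-1}\equiv-(p-1)h_{p-1}+(p-1)(p-2)h_{p-3}.
\]
We cancel $h'=ph_{p-1}$, which is invertible modulo $h$, and obtain
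\[
q_{p-1}=p\big(c_4-(p-1)c_5\big)h_{p-1}+(p)_3\,c_5\,h_{p-3}.
\]
This is an equality because both sides have degree less than $p$. Since $q_{p-1}$ and $h_{p-1}$ are monic, the coefficient of $h_{p-1}$ is $1$. Their coefficients of $s^{p-3}$ are $\sum_{k=1}^{p-2}(p+1+k)$ and $\sum_{k=1}^{p-2}k$. Hence $c_5=(p+1)/(p)_2>0$.

The polynomials $\psi_1,\dots,\psi_6$ are divisible by $h^{p-2}$, and $\psi_7$ is not. So $\pi_7$ is free, and we take it so large that $J_1$ is negative definite. Likewise $\psi_1,\dots,\psi_7$ are divisible by $h^{p-3}$, and $\psi_8$ is not. We take $\pi_8$ so negative that $J_2$ is negative definite.

Finally, $\psi_9$ is independent of the others. For $p>4$, the others all vanish at the roots of $h$. For $p=4$, a dependence would make $h'^4$ constant on the roots. But there $s^2=-3\pm\sqrt6$ and $h'^2=96s^2$. So we may set $\pi_9=0$.
\end{proof}

To pass to finite width, let $\xi\sim\mathcal N(0,I_m)$ and $g(y)=\Ex\big(\sum_j(y_j+\xi_j)^p\big)^p$. For $\ell\le4$ and $k_1,\dots,k_\ell\ge1$, define
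\[
G(s)=m^{-p}g(s\one),\qquad G_{k_1,\dots,k_\ell}(s)=m^{\ell-p}\big(\partial_1^{k_1}\cdots\partial_\ell^{k_\ell}g\big)(s\one).
\]
As $m\to\infty$,
\begin{equation}\label{eq:limit}
G\to h^p,\qquad G_{k_1,\dots,k_\ell}\to(p)_\ell\,h^{p-\ell}h^{(k_1)}\cdots h^{(k_\ell)} .
\end{equation}
Indeed, put $Z_j=s+\xi_j$ and $M=\sum_jZ_j^p$, and let $\partial_j=\partial/\partial Z_j$. The derivative of $M^p$ is $(p)_\ell M^{p-\ell}\prod_i\partial_i^{k_i}Z_i^p$, plus lower powers of $M$ multiplied by fixed polynomials in $Z_1,\dots,Z_\ell$. Moreover $M/m\to h(s)$ in every $L^q$ with $q<\infty$. The degrees are bounded, so this limit and the estimates below hold for the coefficients.

\begin{prop}[stable orthonormal frame]\label{prop:frame}
Let
\[
F(b,v,\Gamma)=m^{-p}\,\Ex\Big(\sum_jb_j(sv_j+\xi_j)^p\Big)^p\in\mathcal P,\qquad\xi\sim\mathcal N(0,\Gamma).
\]
There is a functional $\Lambda_*$ on $\mathcal P$ with $\Lambda_*(1)=1$ and $\Lambda_*G=2G(0)$ such that $o=(\one,\one,I)$ is a nondegenerate local maximum of $\Lambda_*F$ on the manifold $\mathcal M=\{\|b\|^2=\tr\Gamma=m\}$.
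\end{prop}

\begin{proof}
In the first two steps we keep the diagonal of $\Gamma$ equal to one and leave $b$ unconstrained.

\textbf{Step 1}: First derivatives. Under the expectation, $\partial/\partial v_j$ acts as $s\partial_j$. For $j<l$, Gaussian integration by parts shows that $\partial/\partial\Gamma_{jl}$ acts as $\partial_j\partial_l$. So at $o$,
\[
F=G,\qquad\partial_{b_j}F=pG/m,\qquad\partial_{v_j}F=sG_1/m,\qquad\partial_{\Gamma_{jl}}F=G_{1,1}/m^2 .
\]
The polynomials $1,G,sG_1,G_{1,1}$ converge to nonzero multiples of $\psi_9,\psi_1,\psi_2,\psi_4$, which are independent. For large $m$ there are therefore functionals $\Pi_m\to\Pi$ that annihilate all four. There is also a functional $\Lambda_0$ that takes the values $1,2G(0),0,0$ on them. In particular, $\Pi_mF$ and its gradient vanish at $o$.

\textbf{Step 2}: The Hessian of $\Pi_mF$ at $o$ is negative definite on the variations with $\sum_j\delta b_j=0$. Under permutations of the neurons, these variations split into three parts:
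\begin{enumerate}
\item[(a)] $\delta\Gamma$ has zero row sums, and $\delta b=\delta v=0$;
\item[(b)] $\delta b=\eta^1$, $\delta v=\eta^2$ and $\delta\Gamma_{jl}=\eta^3_j+\eta^3_l$ for $j\ne l$, with $\eta^1,\eta^2,\eta^3\perp\one$;
\item[(c)] $\delta b=0$, and $\delta v$ and the off-diagonal part of $\delta\Gamma$ are constant.
\end{enumerate}
These are one copy of the irreducible representation $(m-2,2)$, three copies of the standard representation and two copies of the trivial one. By Schur's lemma the Hessian is block diagonal. It is determined by a scalar, a $3\times3$ matrix and a $2\times2$ matrix, and each can be computed on test vectors. From \eqref{eq:hermite} and \eqref{eq:limit} we obtain the following limits.
\[
\begin{array}{c|ccccccc}
\psi&s^2G_2&s^2G_{1,1}&sG_{2,1}&G_{2,2}&sG_{1,1,1}&G_{2,1,1}&G_{1,1,1,1}\\\hline
\lim\Pi_m\psi&p\pi_3&(p)_2\pi_5&-(p)_2\pi_5&(p)_2\pi_5&(p)_3\pi_7&-(p)_3\pi_7&(p)_4\pi_8
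\end{array}
\]

For (a), take the variation that acts as $\mathsf D=(\partial_1-\partial_2)(\partial_3-\partial_4)$. Then $\frac{m^2}4\mathsf D^2F=G_{2,2}+o(1)$. After applying $\Pi_m$, the limit is $(p)_2\pi_5<0$.

For (b), take each $\eta^i$ in turn equal to $e_1-e_2$. The three variations act as
\[
\mathsf D_b=\partial_{b_1}-\partial_{b_2},\qquad\mathsf D_v=s(\partial_1-\partial_2),\qquad\mathsf D_\Gamma=(\partial_1-\partial_2)\sum_{l\ge3}\partial_l .
\]
Expanding the products gives
\[
\tfrac m2\big(\mathsf D_v^2F,\ \mathsf D_v\mathsf D_\Gamma F,\ \mathsf D_\Gamma^2F\big)=\big(s^2G_2,\ sG_{2,1},\ G_{2,2}+G_{2,1,1}\big)+o(1).
\]
Since $\mathsf D_b^2M^p=(p)_2M^{p-2}(Z_1^p-Z_2^p)^2$, we have $\frac{m^2}2\mathsf D_b^2F\to(p)_2\psi_6$. For the remaining entries we use
\[
(\partial_1-\partial_2)\mathsf D_bM^p=(\partial_1+\partial_2)M^p+p\,(p)_2M^{p-2}(Z_1^p-Z_2^p)(Z_1^{p-1}-Z_2^{p-1}).
\]
It implies
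\[
\mathsf D_b\mathsf D_vF=\tfrac2m\,sG_1+O(m^{-2}),\qquad\mathsf D_b\mathsf D_\Gamma F=\tfrac{2(m-2)}{m^2}\,G_{1,1}+O(m^{-2}).
\]
The functional $\Pi_m$ annihilates both leading terms exactly. Scale $\mathsf D_b$ by $m/\sqrt2$ and the other two variations by $\sqrt{m/2}$. These two entries become $O(m^{-1/2})$, so the $3\times3$ matrix converges to $\diag((p)_2\pi_6,J_1)$.

For (c), take $\mathsf D_v=s\sum_j\partial_j$ and $\mathsf D_\Gamma=\sum_{j\ne l}\partial_j\partial_l$. Up to $o(1)$,
\begin{gather*}
\mathsf D_v^2F=s^2(G_2+G_{1,1}),\qquad\mathsf D_v\mathsf D_\Gamma F=s(G_{1,1,1}+2G_{2,1}),\\
\mathsf D_\Gamma^2F=G_{1,1,1,1}+4G_{2,1,1}+2G_{2,2}.
\end{gather*}
So the $2\times2$ matrix converges to $J_2$. By Lemma \ref{lem:signs}, all three blocks are negative definite for large $m$.

\textbf{Step 3}: Lengths of the neurons. Put $\rho_j=\sqrt{\Gamma_{jj}}$. The map
\[
(b_j,\ v_j,\ \Gamma_{jl})\longmapsto\big(b_j\rho_j^p,\ v_j/\rho_j,\ \Gamma_{jl}/(\rho_j\rho_l)\big)
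\]
preserves $F$ and makes the diagonal equal to one. Its differential at $o$ sends tangent vectors of $\mathcal M$ to variations with $\sum_j\delta b_j=0$. By Step 1, $o$ is thus a critical point of both $\Lambda_0F$ and $\Pi_mF$ on $\mathcal M$. By Step 2, the Hessian of $\Pi_mF$ on $\mathcal M$ is negative semidefinite, and its kernel is the kernel of this differential. That kernel consists of the tangent vectors at $t=0$ of the curves
\[
b_j=e^{-pt\eta_j},\qquad v_j=e^{t\eta_j},\qquad\Gamma=\diag(e^{2t\eta_j}),\qquad\eta\perp\one .
\]
The function $F$ is constant on such a curve. Move the curve into $\mathcal M$ by rescaling $b$ and applying $(v,\Gamma)\mapsto(cv,c^2\Gamma)$. This does not change its tangent vector, and it multiplies $F$ by
\[
\Big(\frac1m\sum_je^{-2pt\eta_j}\Big)^{-p/2}\Big(\frac1m\sum_je^{2t\eta_j}\Big)^{-p^2/2}.
\]
For $\eta\ne0$ this factor has a negative second derivative at $t=0$. Since $\Lambda_0F(o)>0$, the Hessian of $\Lambda_0F$ is negative definite on the kernel. Hence $\Lambda_*=\Lambda_0+K\Pi_m$ has the required properties for large $K$.
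\end{proof}

Training starts near $z=0$, whereas the stable state is at $z_2=(0,\one)$. We connect them through $z_1=(\one,0)$. The first leg removes the random differences between the neurons, and the second leg moves all neurons together. Put $U(z)=\Psi(\one,z,I)$ and $\mathsf K=\diag(\kappa I_m,I_m)$. On the set $\{U>0\}$, consider the \emph{steering flow}
\begin{equation}\label{eq:steer}
z'=\mathsf K\nabla\log U(z).
\end{equation}

\begin{prop}[steering]\label{prop:steer}
There are $\Lambda$ and $\kappa$ such that $U$ is positive at $0$, $z_1$ and $z_2$, and the following hold.
\begin{enumerate}
\item[(i)] The linearization of \eqref{eq:steer} at $0$ is $\diag(\lambda_1I_m,\lambda_2I_m)$ with $\lambda_1>\max\{0,\lambda_2\}$.
\item[(ii)] Every orbit that starts at a point $(u,0)$ with all $u_j>0$ converges to $z_1$. Moreover, $(b,u)=(\one,\one)$ is a nondegenerate local maximum of $\Psi(b,(u,0),I)$ on $\{\|b\|^2=m\}$.
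\item[(iii)] The point $z_1$ is a nondegenerate critical point of $U$. Its unstable manifold is one-dimensional, and the two branches converge to $z_2$ and $-z_2$.
\item[(iv)] The point $(\one,z_2,I)$ is a nondegenerate local maximum of $\Psi$ on $\{\|b\|^2=\tr\Gamma=m\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $n_0=p^2/2$ and write $g(s\one)=\sum_{k=0}^{n_0}g_ks^{2k}$. Every $g_k$ is positive, because Gaussian moments are nonnegative and the expansion contains $h_{p^2}$. Since $U(z)=\Lambda\,g(ru+sv)$,
\[
U(\sqrt X\,\one,\sqrt Y\,\one)=\sum_{i+j\le n_0}\Lambda(r^{2i}s^{2j})\binom{2i+2j}{2i}g_{i+j}X^iY^j=:g_0+H(X,Y).
\]
So choosing $\Lambda$ is the same as choosing a polynomial $H$ of degree at most $n_0$ with $H(0,0)=0$.

\textbf{Step 1}: The two axes. We let $\Lambda$ agree with $\Lambda_*$ on $\mathcal P$. This fixes $A_2(Y)=H(0,Y)$. Proposition \ref{prop:frame} gives $A_2(1)=g_0$ and $A_2'(1)=0$. On the other axis we prescribe $H(X,0)=A_1(X)=\mu(2X-X^2)$, with a small $\mu\in(0,g_0)$.

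The polynomial $g$ is symmetric and even in each variable. Its quartic part is $c_4\sum_jy_j^4+c_{22}\sum_{j\ne l}y_j^2y_l^2$, where $c_4=m^{p-1}G_4(0)/24$ and $c_{22}=m^{p-2}G_{2,2}(0)/8$. By \eqref{eq:limit}, $c_4>c_{22}>0$ for large $m$. Let $u^2$ denote the entrywise square. It follows that
\[
U(u,0)=g_0+\mu-\mu\,Q(u^2-\one),\qquad Q(y)=\frac1{g_2}\Big(c_4\sum_jy_j^2+c_{22}\sum_{j\ne l}y_jy_l\Big),
\]
and $Q$ is positive definite. The subspace $v=0$ is invariant. On it, Volterra's function $\sum_j(u_j^2-\log u_j^2)$ has derivative $-8\kappa\mu\,Q(u^2-\one)/U$. This function is proper on the positive orthant and $U$ does not decrease, which proves the convergence in (ii).

Next, $\Psi(b,(u,0),I)$ equals $\Psi_0(b)$ plus $\mu$ times a fixed polynomial. The point $(\one,\one)$ is critical in $b$ by permutation symmetry. The $bb$ block of the Hessian is negative definite up to $O(\mu)$, by Lemma \ref{lem:Psi0}. The mixed block is $O(\mu)$, and the $uu$ block is $\mu$ times a negative definite matrix. So (ii) holds for small $\mu$, which we now fix. The rates at the origin are $\lambda_1=4\kappa\mu/(mg_0)$ and $\lambda_2=2A_2'(0)/(mg_0)$. We fix $\kappa$ so large that (i) holds.

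\textbf{Step 2}: An invariant arc. Put $k=2(g_0-\mu)/(\kappa+1)>0$. We arrange that
\begin{equation}\label{eq:arc}
\partial_XH=-kY,\qquad\partial_YH=k\kappa X\qquad\text{on the line }X+Y=1 .
\end{equation}
Let $A(Y)$ be the quadratic with $A(0)=\mu$ and $A'(Y)=k(\kappa(1-Y)+Y)$. Then $A(1)=g_0$. Define
\[
S_0(Y)=\frac{A(Y)-A_1(1-Y)-A_2(Y)}{Y(1-Y)},\qquad S_1(Y)=-\frac{kY+A_1'(1-Y)+YS_0(Y)}{Y(1-Y)} .
\]
The first numerator vanishes at $0$ and $1$. So does the second, because $A_1'(1)=0$ and $S_0(1)=-k-A_1'(0)$. Hence $S_0$ and $S_1$ are polynomials of degrees at most $n_0-2$ and $n_0-3$. For any polynomial $S_2$ of degree at most $n_0-4$, set
\[
H=A_1(X)+A_2(Y)+XY\Big[S_0(Y)+(X+Y-1)S_1(Y)+(X+Y-1)^2S_2(X+Y)\Big].
\]
On the line we have $H=A(Y)$ and $\partial_XH=-kY$, which gives \eqref{eq:arc}.

The plane on which $u$ and $v$ are multiples of $\one$ is invariant. There \eqref{eq:steer} reads $X'=4\kappa X\partial_XH/(mU)$ and $Y'=4Y\partial_YH/(mU)$. By \eqref{eq:arc}, the circle $X+Y=1$ is invariant, and $Y'>0$ on it when $XY>0$. We obtain two orbits from $z_1$ to $\pm z_2$. Equation \eqref{eq:arc} also shows that $\nabla_v^2U(z_1)$ is positive in the direction $\one$, and that $\nabla_u^2U(z_2)$ is negative in that direction.

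\textbf{Step 3}: The directions orthogonal to $\one$. Put $\chi=G_2-G_{1,1}/m$. On $\one^\perp$, the matrices $\nabla^2_vU(z_1)$ and $\nabla_u^2U(z_2)$ act as the scalars $m^{p-1}\Lambda[s^2\chi(r)]$ and $m^{p-1}\Lambda[r^2\chi(s)]$. The term of $H$ that contains $S_2$ is symmetric in $X$ and $Y$. Hence the corresponding part $\Lambda^\circ$ of $\Lambda$ adds the same amount to both scalars. We claim that this amount can be nonzero.

Define $\ell[\psi]=\Lambda^\circ[s^2\psi(r)]$ for even $\psi$ of degree at most $p^2-2$. Comparing the terms linear in $Y$ gives
\[
\tfrac12m^p\,\ell\big[G''(\sqrt X\,r)\big]=X(X-1)^2S_2(X).
\]
Since all $g_k$ are positive, the left side is a bijection from the functionals $\ell$ to the polynomials of degree at most $n_0-1$. As $S_2$ varies, $\ell$ therefore ranges over all functionals that annihilate $1$, $G''$ and $rG'''$. As $m\to\infty$, these three polynomials and $\chi$ converge to
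\[
1,\qquad(h^p)'',\qquad r(h^p)''',\qquad ph^{p-1}h'' .
\]
The limits vanish at a root of $h$ to the distinct orders $0$, $p-2$, $p-3$ and $p-1$, so they are independent. This proves the claim for large $m$.

We scale $S_2$ so that both scalars are negative. Since $\Psi$ is even in $v$, the Hessian of $U$ at $z_1$ has no $uv$ block. It is thus nondegenerate with exactly one positive eigenvalue, and Step 2 gives (iii). Since $\Psi$ is even in $u$, its Hessian at $(\one,z_2,I)$ is the direct sum of $\nabla_u^2U(z_2)$ and $m^p$ times the Hessian of Proposition \ref{prop:frame}. This gives (iv).
\end{proof}

\subsection{Theoretical Results}

We fix $m$, $\Lambda$ and $\kappa$. In the new variables, \eqref{eq:eff} becomes
\begin{equation}\label{eq:reduced}
\dot a=\nabla_aE,\qquad\dot B=\nabla_BE,\qquad\dot z=\frac1{L^2}\mathsf K\nabla_zE,\qquad\dot\Gamma=\frac2D\big((\nabla_\Gamma E)\Gamma+\Gamma\,\nabla_\Gamma E\big).
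\end{equation}
Initially $z(0)=\bar z/L$ with $\bar z=(\bar u,\bar v)\sim\mathcal N(0,\mathsf K)$, and $\Gamma(0)\to I$ as $D\to\infty$. The \emph{frozen system} consists of the first three equations with $\Gamma=I$. We analyze it for large $L$, and afterwards let $D\to\infty$.

Write $\zeta=(\hat a,\hat B)$ and $\zeta_*=(e_1,e_1\one^{\mathsf T}/\sqrt m)$. Where the energy is positive, put
\[
\Phi(\zeta,z,\Gamma)=\log\sum_k\hat a_k\Psi(\hat b_k,z,\Gamma),\qquad\phi(\zeta,z)=\Phi(\zeta,z,I),
\]
where $\hat b_k$ are the rows of $\hat B$. Let $\epsilon_a$ and $\epsilon_b$ be the norms of the parts of $\hat a$ and $\hat B$ with $k\ge2$. When $\hat a_1>0$ and $\hat b_1\ne0$,
\begin{equation}\label{eq:others}
\sum_k\hat a_k\Psi(\hat b_k,\cdot)=(1-\epsilon_a^2)^{1/2}(1-\epsilon_b^2)^{p/2}\,\Psi\big(\hat b_1/\|\hat b_1\|,\cdot\big)+O(\epsilon_a\epsilon_b^p).
\end{equation}
So the other second-layer neurons only add a negative definite block to the Hessians computed above. Lemma \ref{lem:Psi0} and Proposition \ref{prop:steer} then give three nondegenerate local maxima:
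\begin{itemize}
\item[(M0)] $\zeta_*$, for the function $\phi(\cdot,0)$;
\item[(M1)] $(\zeta_*,z_1)$, for $\phi$ restricted to $\{v=0\}$;
\item[(M2)] $(\zeta_*,z_2,I)$, for $\Phi$ restricted to $\{\tr\Gamma=m\}$.
\end{itemize}

\begin{prop}[selection in the second layer]\label{prop:select}
Consider $\dot a_k=\Psi_0(b_k)$, $\dot b_k=a_k\nabla\Psi_0(b_k)$. For almost every initial value with $\max_ka_k(0)>0$, the solution blows up in finite time. At that time $\|B\|^2/\|a\|^2\to p$, and $\zeta\to\zeta_*$ up to a symmetry.
\end{prop}

\begin{proof}
The pairs $(a_k,b_k)$ evolve independently, $a_k$ increases, and $\|b_k\|^2-pa_k^2$ is conserved. If $a_k(0)>0$ and $b_k(0)\ne0$, then $\ddt\|b_k\|^2\ge c\|b_k\|^p$, so this pair blows up. As in Proposition \ref{prop:rankone}, almost surely exactly one pair blows up first, say $k=1$. Then $a_1\to\infty$ and $\|b_1\|\to\infty$, while the other pairs stay bounded.

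The direction $b_1/\|b_1\|$ follows the spherical gradient ascent of $\Psi_0$ in the time $S=\int a_1\|b_1\|^{p-2}\,\mathrm dt$. Since $\ddt\log\|b_1\|=p\,\Psi_0(b_1/\|b_1\|)\,\dot S$, we have $S\to+\infty$. By (F2) and Lemma \ref{lem:Psi0}, the direction converges almost surely to $\pm\one/\sqrt m$.
\end{proof}

\begin{prop}[arrival]\label{prop:arrive}
Let $\mathcal O$ be a neighborhood of $(\zeta_*,z_2)$. For almost every $(a(0),B(0),\bar z)$ with $\max_ka_k(0)>0$, the following holds for all sufficiently large integers $L$. Up to a symmetry, the solution of the frozen system satisfies $(\zeta,z)\in\mathcal O$ at some time.
\end{prop}

\begin{proof}
Once $E>0$ we use the time $\tau$ given by $\mathrm d\tau=E\,\mathrm dt/L^2$. With $\alpha=L^2/\|a\|^2$ and $\beta=L^2/\|B\|^2$, the frozen system becomes
\begin{equation}\label{eq:auto}
\hat a'=\alpha\nabla_{\hat a}\phi,\qquad\hat B'=\beta\nabla_{\hat B}\phi,\qquad z'=\mathsf K\nabla_z\phi,\qquad\alpha'=-2\alpha^2,\qquad\beta'=-2p\beta^2 .
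\end{equation}
The first two gradients are spherical. This system does not depend on $L$, and $\phi$ is nondecreasing along it. For $\alpha=\beta=0$ and $\zeta=\zeta_*$, it reduces to the steering flow.

Fix an initial value to which Proposition \ref{prop:select} applies and for which all $\bar u_j\ne0$. By symmetry we may assume that the limit there is $\zeta_*$ and that all $\bar u_j>0$. Constants may depend on this initial value, and limits are taken as $L\to\infty$.

\textbf{Step 1}: Leaving $z=0$. Put $\Delta=\phi(\zeta_*,0)-\phi(\zeta,0)$. By (M0), near $\zeta_*$ it is comparable to both $\|\zeta-\zeta_*\|^2$ and $\|\nabla_\zeta\phi(\zeta,0)\|^2$. Let $\rho>0$ be small. In the system of Proposition \ref{prop:select}, choose a time $t_0$ at which $\|\zeta-\zeta_*\|<\rho$ and $1<\|B\|^2/\|a\|^2<2p$. On $[0,t_0]$, the variables $(a,B)$ of the frozen system converge to that solution, and $Lz\to\bar z$. We set $\tau=0$ at $t_0$. For all later times,
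\[
\beta\le\alpha\le2p\beta,\qquad\beta=\frac1{2p(\tau+\tau_0)},\qquad\tau_0=O(L^{-2}).
\]

Let $\tau_1$ be the first time at which $\|z\|=\rho$. Since $\phi(\zeta,z)=\phi(\zeta,0)+O(\|z\|^2)$ and $\phi$ does not decrease, $\zeta$ stays within $O(\rho)$ of $\zeta_*$ before $\tau_1$. Because $\phi$ is even in $u$ and in $v$,
\begin{equation}\label{eq:linear}
u'=\lambda_1u+O(\vartheta\|u\|),\qquad v'=\lambda_2v+O(\vartheta\|v\|),\qquad\vartheta=\sqrt\Delta+\|z\|^2=O(\rho).
\end{equation}
For small $\rho$, $\|u\|$ thus grows at an exponential rate between $\lambda_1/2$ and $2\lambda_1$, and $\|v\|/\|u\|$ decays exponentially. Therefore $\tau_1$ is of order $\log L$, $v(\tau_1)\to0$, and
\begin{equation}\label{eq:back}
\|z(\tau)\|\le C\rho\,e^{-\lambda_1(\tau_1-\tau)/2}\qquad\text{on }[0,\tau_1].
\end{equation}

Next we bound the integral of $\vartheta$. From $\nabla_\zeta\phi(\zeta,z)=\nabla_\zeta\phi(\zeta,0)+O(\|z\|^2)$ we get $\Delta'\le-c\beta\Delta+C\beta\|z\|^4$. On $[0,1]$ we have $\|z\|=O(1/L)$. So for some $c_1\in(0,1)$,
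\[
\Delta(\tau)\le\Delta(0)\Big(\frac{\tau_0}{\tau+\tau_0}\Big)^{c_1}+O(L^{-4})\qquad\text{on }[0,1].
\]
After that, the monotonicity of $\phi$ gives
\begin{equation}\label{eq:Delta}
\Delta(\tau)\le O(L^{-2c_1})+C\|z(\tau)\|^2\qquad\text{on }[1,\tau_1].
\end{equation}
Together with \eqref{eq:back}, these bounds yield $\int_0^{\tau_1}\vartheta\,\mathrm d\tau\le C\rho+o(1)$, with $C$ independent of $\rho$. By \eqref{eq:linear}, the direction $u/\|u\|$ moves by at most $C\rho+o(1)$. We fix $\rho$ so small that all $u_j(\tau_1)$ are bounded below by a positive constant for large $L$.

Finally, fix $T>0$. By \eqref{eq:back} and \eqref{eq:Delta}, $\Delta(\tau_1-T)\le Ce^{-\lambda_1T}+o(1)$. On $[\tau_1-T,\tau_1]$, $\zeta$ moves by $o(1)$ because $\alpha,\beta\to0$. Since $T$ is arbitrary, $\zeta(\tau_1)\to\zeta_*$.

\textbf{Step 2}: Reaching $z_1$. It suffices to show that every sequence of integers $L\to\infty$ has a subsequence along which $\mathcal O$ is reached up to a symmetry. Pass to a subsequence with $z(\tau_1)\to(u^\circ,0)$, where all $u_j^\circ>0$. On bounded intervals after $\tau_1$, the solution converges to the steering flow started at $(u^\circ,0)$. By Proposition \ref{prop:steer}(ii), there are times $\tau_2\ge\tau_1$ with
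\[
(\zeta,z,\alpha,\beta)(\tau_2)\to(\zeta_*,z_1,0,0).
\]

\textbf{Step 3}: Leaving $z_1$. This limit is an equilibrium of \eqref{eq:auto} with a positive eigenvalue. Let $\mathcal U$ be the neighborhood given by (F1). For each $L$, the variables of \eqref{eq:auto} are smooth coordinates for $(a,B,z)$, and the flow maps of the frozen system are local diffeomorphisms. Take the union over rational times, integers $L$ and symmetries. It follows that the initial values whose orbit eventually stays in $\mathcal U$ form a null set. We discard this set.

Choose a small closed ball $\mathcal B_1$ around $(\zeta_*,z_1)$ with three properties. First, its product with a small square in $(\alpha,\beta)$ lies in $\mathcal U$. Second, its center is the only maximizer of $\phi$ on $\mathcal B_1\cap\{v=0\}$, which is possible by (M1). Third, for each $\zeta$ the function $\phi(\zeta,\cdot)$ has at most one critical point in $\mathcal B_1$, which is possible because $z_1$ is nondegenerate. By evenness, such a critical point has $v=0$.

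The solution reaches $\partial\mathcal B_1$ at a first time $\tau_3>\tau_2$, and $\tau_3-\tau_2\to\infty$. Shift time by $\tau_3$ and pass to a further subsequence. The limit is a solution on $(-\infty,0]$ with $\alpha=\beta=0$ and with $\zeta$ equal to a constant $\zeta^\circ$. It stays in $\mathcal B_1$, ends on $\partial\mathcal B_1$, and satisfies $\phi\ge\phi(\zeta_*,z_1)$. It is a gradient orbit of $\phi(\zeta^\circ,\cdot)$, so it converges backward in time to the critical point $z^\circ$ of that function in $\mathcal B_1$. This point has $v=0$ and $\phi(\zeta^\circ,z^\circ)\ge\phi(\zeta_*,z_1)$. Hence $(\zeta^\circ,z^\circ)=(\zeta_*,z_1)$.

The limit orbit is therefore a branch of the unstable manifold of $z_1$ for the steering flow. By Proposition \ref{prop:steer}(iii), it continues to $z_2$ or $-z_2$. Continuous dependence on a bounded interval after $\tau_3$ finishes the proof.
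\end{proof}

We can now release $\Gamma$ and obtain the main result.

\begin{thm}[blow up without condensation]\label{thm:main}
Let $p\ge4$ be even. There is $m_0=m_0(p)$ such that for every $m\ge m_0$ and $\delta>0$, there is $d_0$ with the following property. Let $\sigma$ have multiplicity $p$, let $d\ge d_0$, and let $x_1,\dots,x_n\in\R^d$ be generic. Then for every label vector in a nonempty open subset of $\R^n$, there are $\gamma,\varepsilon_0>0$ such that both statements below hold with probability at least $1-2^{1-m}$ over the standard Gaussian vector $\theta_0$.
\begin{enumerate}
\item[(i)] The effective dynamics blows up at a finite time $T^*$, $s_{\min}(W(t))\to\infty$ as $t\to T^*$, and $\cond(W(t))<1+\delta$ on all of $[0,T^*)$.
\item[(ii)] For every $\varepsilon\in(0,\varepsilon_0)$, the GF started at $\varepsilon\theta_0$ reaches a point with $s_{\min}(W)\ge\gamma$ and $R\le R(0)-\gamma$. Up to that time, $\cond(W(t))<1+\delta$.
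\end{enumerate}
\end{thm}

\begin{proof}
Put $\varrho^2=\tr\Gamma/m$ and call $(\zeta,z/\varrho,\Gamma/\varrho^2)$ the \emph{shape} of $\theta$. It depends only on $\hat\theta$. If $\theta$ has shape $(\zeta,z,\Gamma)$, then $WW^{\mathsf T}$ is a positive multiple of
\begin{equation}\label{eq:gram}
\Gamma+\frac{L^2}D\Big(\frac{uu^{\mathsf T}}\kappa+vv^{\mathsf T}\Big),
\end{equation}
and by homogeneity
\begin{equation}\label{eq:shape}
\log E(\hat\theta)+\frac{p^2}2\log(mD)=\Phi(\zeta,z,\Gamma)-\frac{p^2}2\log\Big(1+\frac{L^2}{mD}\Big(\frac{\|u\|^2}\kappa+\|v\|^2\Big)\Big).
\end{equation}

By (M2), there is a closed ball $\mathcal B_2$ of shapes around $(\zeta_*,z_2,I)$ on which $\Phi$ is defined, $\cond(\Gamma)<1+\delta$, and the center is the only maximizer of $\Phi$. Let $\mathcal O$ be the set of $(\zeta,z)$ such that $(\zeta,z,I)$ is interior to $\mathcal B_2$ and $\phi(\zeta,z)>\max_{\partial\mathcal B_2}\Phi$. The event $\max_ka_k(0)>0$ has probability $1-2^{-m}$. By Proposition \ref{prop:arrive} and Fatou's lemma, we can fix $L$ so that the frozen system reaches $\mathcal O$, up to a symmetry, with probability greater than $1-2^{1-m}$.

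Realize all values of $D$ on one probability space, with the same $(a(0),B(0),\bar z)$ and with $\Gamma(0)\to I$ almost surely. Suppose that the frozen solution lies in $\mathcal O$ at a time $t_1$. As $D\to\infty$, the solution of \eqref{eq:reduced} converges to it uniformly on $[0,t_1]$. Let $\mathcal C$ be the compact set of all $\hat\theta$ whose shape lies in $\mathcal B_2$. Points of $\partial\mathcal C$ have their shape in $\partial\mathcal B_2$. For all large $D$, \eqref{eq:gram} gives the first requirement of Definition \ref{def:trap}, and \eqref{eq:shape} gives the second.

By Fatou's lemma again, for all large $D$ the $\delta$-trapped initial values have probability greater than $1-2^{1-m}$. They contain a compact set $\mathcal K$ of probability at least $1-2^{1-m}$. Since the inputs are generic, some label vector realizes $\mathcal L$. The trapping condition is open and $\mathcal K$ is compact, so $\mathcal K$ remains trapped for all nearby labels. Theorem \ref{thm:blowup} now gives (i) and (ii).
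\end{proof}

\begin{rmk}
Theorem \ref{thm:main} does not conflict with the theorems of \cite{chenluo}, which concern $p=1$. In that case the divergence of a neuron already implies its alignment with the target direction. Here every neuron diverges and no two of them align.

The example has limits. The labels are designed, the sample is large, and $m_0$, $d_0$ and $\gamma$ are not explicit. The theorem concerns the first layer during the escape from the origin. The middle layer becomes nearly rank one, and we make no claim about later stages of training. For $p=2$ and for odd $p\ge3$, we prove only the weaker statement below.
\end{rmk}

\appendix
\section{Trapping Condition for Every Multiplicity}

If we ask only for positive probability, it is enough to stabilize one prescribed frame. This covers activations such as $s\tanh s$ and $s^2\tanh s$.

\begin{thm}[every multiplicity]\label{thm:allp}
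Let $p\ge2$, $d=m\ge3$ and $\delta>0$. For generic inputs there is a nonempty open set of labels for which statements (i) and (ii) of Theorem \ref{thm:main} hold with positive probability.
\end{thm}

\begin{proof}
By openness and Theorem \ref{thm:blowup}, it suffices to find one $\mathcal L$ and one $\delta$-trapped point.

Let $M_*(x)=x_1^p-\sum_{j\ge2}x_j^p$, where the subscripts now denote coordinates. Its complex projective zero set is smooth and has positive dimension, so it is irreducible. It has real points, and these are therefore Zariski dense in it. Hence a form of degree $p$ that vanishes at all real zeros of $M_*$ is a multiple of $M_*$. By finite dimensionality, finitely many nonzero real zeros $x^{(i)}$ already have this property.

Choose vectors $e^{(i)}$ with $\partial_{e^{(i)}}M_*(x^{(i)})=1$, and put $\mathcal L_1[F]=-\sum_i\partial_{e^{(i)}}^{\,p-2}F(x^{(i)})$. For forms $P$ of degree $p$,
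\[
\mathcal L_1[(M_*+P)^p]=-\frac{p!}2\sum_iP(x^{(i)})^2+O(\|P\|^3).
\]
Apply this with $P$ in a complement of $\R M_*$ and use homogeneity. We find that $\mathcal L_1[M^p]\le0$ for $M$ near $M_*$, with equality only for multiples of $M_*$.

Let $M_{b,W}=\sum_jb_j\langle w_j,\cdot\rangle^p$ with $\|b\|^2=\|W\|^2=m$. The form $M_*$ is of this type. Suppose that $M_{b,W}=\lambda M_*$ with $\lambda>0$. Taking Hessian determinants gives
\[
(\det W)^2\prod_jb_j\langle w_j,x\rangle^{p-2}=\pm\lambda^m\prod_jx_j^{p-2}.
\]
For $p\ge3$, unique factorization shows that $W$ has exactly one nonzero entry in each row and column. So for every $p\ge2$ we have $\lambda^m=|\det W|^p\prod_j|b_j|$. By the inequality of arithmetic and geometric means, $\lambda\le1$, and $\lambda=1$ forces $W$ to be orthogonal.

Let $\mathcal C_1$ be the compact set of normalized pairs $(b,W)$ with $\|M_{b,W}-M_*\|\le\rho$. For small $\rho$, compactness gives $\cond(W)<1+\delta$ on $\mathcal C_1$. Put $\mathcal L[F]=F(e_1)+K\mathcal L_1[F]$ and $\Psi=\mathcal L[M_{b,W}^p]$. On $\partial\mathcal C_1$ the second term is nonpositive. It vanishes only where $M_{b,W}=\lambda M_*$ with $\lambda=1-\rho/\|M_*\|$, and there the first term is $\lambda^p<1$. For large $K$ we thus have
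\[
\max_{\partial\mathcal C_1}\Psi<1\le\max_{\mathcal C_1}\Psi .
\]

Let $\mathcal C$ consist of all $\hat\theta$ with $\hat a_1>0$, $\sqrt m\,(\hat b_1/\|\hat b_1\|,\hat W)\in\mathcal C_1$ and $\epsilon_a^2+\epsilon_b^2\le\rho_1^2$. The expansion \eqref{eq:others} holds for every $p\ge2$. Its error is $O(\rho_1^3)$, and its prefactor is at most $1-\rho_1^2/4$ when $\epsilon_a^2+\epsilon_b^2=\rho_1^2$ is small. For small $\rho_1$, the maximum of $E$ on $\mathcal C$ is therefore positive and exceeds its maximum on $\partial\mathcal C$. A maximizer is $\delta$-trapped with $t_1=0$.
\end{proof}

\end{document}
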